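# An Elementary Analysis of Leverage-Score Sketching for Ordinary Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Raskutti and Mahoney, which bounds the worst-case error (WC), prediction efficiency (PE) and residual efficiency (RE) of least-squares under leverage-score sampling. The difficult step in such results is a lower bound on the smallest singular value of the sampled design, which is normally imported from the theory of matrix concentration. We obtain it directly by expanding an exponential and averaging the factors that occur exactly once. The resulting proof is short and self-contained. It needs no Golden–Thompson inequality, Lieb concavity, symmetrization or matrix Khintchine inequality. We also show that the printed theorem requires two corrections, and we prove it with those corrections.

## 1 Introduction

A sketching algorithm solves a small random surrogate in place of a large least-squares problem. Raskutti and Mahoney [16, 17] compared two ways of judging the answer: by its residual on the given data, and by its mean-squared error under a linear model. The purpose of this paper is to show that their guarantee for leverage-score sampling follows from basic linear algebra, the multinomial theorem and Markov's inequality.

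### 1.1 Overview of the problem

Let $X\in\mathbb R^{n\times p}$ have rank $p<n$, and let $Y\in\mathbb R^n$. For a sketching matrix $S\in\mathbb R^{r\times n}$ with $r\le n$, the full and sketched estimators are
$$\beta_{OLS}=X^\dagger Y,\qquad \beta_S=(SX)^\dagger SY,$$
where $\dagger$ denotes the pseudo-inverse. Theorem 1 of [16] concerns a matrix $S$ that samples and re-scales $r\gtrsim p\log p$ rows according to their leverage scores. It says that sketching inflates the squared residual by a factor $1+O(p/r)$, and the mean-squared prediction error by a factor $O(n/r)$.

### 1.2 Prior results

Let $U\in\mathbb R^{n\times p}$ have orthonormal columns spanning the range of $X$. The simplest route we know to such bounds is that of Drineas et al. [8], of which Larsen and Kolda [12] give a streamlined account. It has three steps:

1. A reduction, through the normal equations, to two conditions on $S$.
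2. A variance computation for a sampled matrix product [7].
3. A lower bound on the smallest singular value of $SU$.

The first two steps are elementary. For the third, one quotes the matrix Chernoff inequality or one of its relatives. The standard proofs of these rest on the Golden–Thompson inequality [1, 15], on Lieb's concavity theorem [20, 22], or on exchangeable pairs and a mean value trace inequality [14]. Rudelson's earlier argument [18] uses symmetrization and the noncommutative Khintchine inequality. Tropp's elementary version of it [21] keeps both ingredients, and derives the second from an arithmetic–geometric mean inequality for traces.

### 1.3 Our approach and main results

We keep the first two steps and replace the machinery behind the third. That machinery is there because the exponential of a sum of non-commuting matrices does not factor. We instead expand the exponential into products of random contractions. The mean of each product has a norm bound that depends only on how often each factor occurs, and not on their order. Summing these bounds is a scalar computation, and the sum does factor.

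Section 2 states this estimate together with the reduction. Section 3 states the main theorem, a corollary for Hadamard projections, and examples that force our two corrections. All proofs are in the Appendix. The complete proof of the main theorem is Sections A.1–A.3, and it invokes no result from the papers we cite. We do not treat the separate results of [16] on sampling without re-scaling and on sub-Gaussian projections.

### 1.4 Additional related work

Several of our ingredients are borrowed. Bounding an extreme eigenvalue by a trace exponential is the method of Ahlswede and Winter [1]. Expanding powers into words and exploiting letters that occur once is classical in the moment method, for instance in the work of Broder and Shamir [4] and Alon and Roichman [3] on expanders. Random contractions whose mean is a strict contraction underlie Strohmer and Vershynin's analysis of the randomized Kaczmarz method [19]. Our contribution is the proof of Lemma 2, which combines these ideas in a way we have not seen elsewhere. The inequality in that lemma is known.

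For exact asymptotics of PE and RE, see Dobriban and Liu [6]. For a recent survey of sketched least-squares, see Epperly, Kressner and Nakatsukasa [9].

## 2 General framework and structural results

We first recall the criteria of [16] and then state the two lemmas that control them. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order.

### 2.1 The statistical and algorithmic criteria

In the statistical setting, $Y=X\beta+\epsilon$ with $\mathbb E\epsilon=0$ and $\mathbb E\epsilon\epsilon^T=I$. Holding $S$ fixed and averaging over $\epsilon$, define
$$C_{PE}(S)=\frac{\mathbb E_\epsilon\|X(\beta_S-\beta)\|^2}{\mathbb E_\epsilon\|X(\beta_{OLS}-\beta)\|^2},\qquad C_{RE}(S)=\frac{\mathbb E_\epsilon\|Y-X\beta_S\|^2}{\mathbb E_\epsilon\|Y-X\beta_{OLS}\|^2}.$$
In the algorithmic setting, $Y$ is an arbitrary vector, fixed before $S$ is drawn, and
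$$C_{WC}(S;Y)=\frac{\|Y-X\beta_S\|^2}{\|Y-X\beta_{OLS}\|^2},$$
with $0/0$ read as $1$. Probabilities in the bounds below are over the choice of $S$.

### 2.2 Structural results on sketching matrices

Put
$$Q=I-UU^T,\qquad A=U^TS^TSU,\qquad B=U^TS^TSQ.$$
Without sketching we would have $A=I$ and $B=0$. The first lemma is the usual reduction [8, 16], arranged to treat all three criteria together.

**Lemma 1.** *Suppose that a random matrix $S$ and a number $K>0$ satisfy*
$$\mathbb P\big(\lambda_{\min}(A)\ge 7/8\big)\ge 0.98,\tag{1}$$
$$\mathbb E\|By\|^2\le \frac Kr\|Qy\|^2\quad\text{for all }y\in\mathbb R^n.\tag{2}$$
*Fix $Y\in\mathbb R^n$ and $a,b>0$. With probability at least $0.98-\frac{64}{49}\left(\frac1a+\frac1b\right)$, we have $\operatorname{rank}(SU)=p$ and*
$$C_{WC}(S;Y)\le 1+\frac{aK}{r},\qquad C_{PE}(S)\le 1+\frac{bK}{r}\cdot\frac{n-p}{p},\qquad C_{RE}(S)\le 1+\frac{bK}{r}.$$

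The second lemma supplies condition (1).

**Lemma 2.** *Let $Z_1,\dots,Z_r$ be independent random symmetric $p\times p$ matrices with $0\preceq Z_j\preceq I$ and $\mathbb EZ_j\succeq\mu I$, where $\mu>0$. Then, for $0<\delta<1$,*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_j Z_j\Big)\le(1-\delta)\mu r\Big)\le p\,e^{-\delta^2\mu r/4}.$$

We make two remarks on Lemma 2.

- It is the lower tail of the matrix Chernoff inequality, with $4$ in the exponent where [20] has $2$. This loss affects only the constant in the sample size, which [16] leaves unspecified.
- No upper tail is needed, since Lemma 1 asks nothing of $\lambda_{\max}(A)$.

## 3 Main theoretical results

### 3.1 Random sampling methods

Let $u_i^T$ be the $i$th row of $U$. The leverage scores $\ell_i=\|u_i\|^2$ sum to $p$. Given $0\le\theta<1$ and any probability vector $q$, set
$$\pi_i=(1-\theta)\frac{\ell_i}{p}+\theta q_i.$$
Draw $i_1,\dots,i_r$ independently from $\pi$, and let $S_R$ be the matrix whose $j$th row is $e_{i_j}^T/\sqrt{r\pi_{i_j}}$.

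**Theorem 1.** *Let $r\ge \frac{256\,p}{1-\theta}\log(50p)$. For every $X$, $q$ and $Y$, with probability at least $0.7$ we have $\operatorname{rank}(S_RU)=p$ and*
$$
\begin{aligned}
C_{WC}(S_R;Y)&\le 1+\frac{6}{1-\theta}\cdot\frac pr,\\
C_{PE}(S_R)&\le 1+\frac{21}{1-\theta}\cdot\frac{n-p}{r}\;\le\;\frac{22}{1-\theta}\cdot\frac nr,\\
C_{RE}(S_R)&\le 1+\frac{21}{1-\theta}\cdot\frac pr.
\end{aligned}
$$
*In particular, for $\theta\le1/2$ the three criteria are at most $1+12p/r$, $44n/r$ and $1+44p/r$, respectively.*

The last three bounds and the probability $0.7$ are those printed in [16]. The hypothesis there, $r\ge\frac{Cp}{1-\theta}\log\frac{C'p}{1-\theta}$, implies ours when $C=256$ and $C'=50$. Our statement departs from the printed one in two respects, and Section 3.3 shows that both changes are necessary.

- **The quantifier on $Y$.** In [16], $C_{WC}$ is defined with a supremum over $Y$ inside the random event. Read literally, this lets $Y$ depend on the sample, and the bound is then false. We use the meaning of the guarantee quoted as Eqn. (3) of [16]: every input is handled with the stated probability.
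- **The dependence on $\theta$.** The constants $12$ and $44$ are printed for all $\theta<1$. In fact, all three constants must grow like $1/(1-\theta)$ as $\theta\to1$.

### 3.2 Random projection methods

The same two lemmas cover the randomized Hadamard sketch $S_{Had}=S_{Unif}HD$. Here $H$ is an orthogonal matrix with entries $\pm n^{-1/2}$, and $D$ is diagonal with independent uniform signs. The matrix $S_{Unif}$ is the sampling matrix above with $\pi_i=1/n$, drawn independently of $D$.

**Corollary 1.** *Let $r\ge512\,p\log(200np)\log(100p)$. For every $X$ and $Y$, with probability greater than $0.8$ we have $\operatorname{rank}(S_{Had}U)=p$ and*
$$C_{WC}(S_{Had};Y)\le1+15\frac pr,\qquad C_{PE}(S_{Had})\le1+15\frac nr,\qquad C_{RE}(S_{Had})\le1+15\frac pr.$$

For fixed $Y$, this recovers Theorem 4 of [16], where the labels PE and RE are interchanged. It also removes the factor $\log(np)$ from the error bounds, as Raskutti and Mahoney expected might be possible. Cohen, Nelson and Woodruff [5] analyze this sketch at smaller sample sizes using heavier tools.

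### 3.3 Lower bounds

Estimating a mean is already enough to force both corrections.

**Proposition 1.** *Let $p=1$, $X=(1,\dots,1)^T$ and $n\ge 6r$.*

*(a) Every realization of $S_R$ satisfies $\sup_Y C_{WC}(S_R;Y)\ge n/r$.*

*(b) Let $q=e_1$ and $r\ge K:=1/(1-\theta)$. With probability at least $1/2$,*
$$C_{PE}(S_R)\ge\frac{Kn}{3r}\quad\text{and}\quad C_{RE}(S_R)\ge1+\frac{K}{6r}.$$
*Moreover, for some fixed $Y$ we have $C_{WC}(S_R;Y)\ge1+\frac{K}{960r}$ with probability at least $0.35$.*

Part (a) rules out a bound $1+O(p/r)$ that holds for all $Y$ simultaneously. Part (b) shows that the dependence on $\theta$ in each bound of Theorem 1 is optimal up to an absolute constant, however large $C$ and $C'$ are taken.

## 4 Discussion and conclusion

The WC, PE and RE guarantees for leverage-score sampling follow from one variance computation and one eigenvalue bound. For the eigenvalue bound, it is enough to gain from the samples that occur exactly once in a product and to bound every other factor by $1$. No two matrices ever have to be exchanged, so the trace inequalities that normally justify such exchanges are not needed. Ignoring the repeated samples costs only a factor of two in the exponent.

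## Appendix: Proofs

### A.1 Proof of Lemma 1

Suppose that $A$ is invertible, so that $\operatorname{rank}(SU)=p$. The normal equations and the identity $Y=UU^TY+QY$ give
$$X\beta_S=UA^{-1}U^TS^TSY=UU^TY+UA^{-1}BY.$$
Thus $Y-X\beta_S=QY-UA^{-1}BY$ is an orthogonal decomposition, while $Y-X\beta_{OLS}=QY$.

Under the linear model, $QY=Q\epsilon$ and $BY=B\epsilon$. Hence
$$X(\beta_S-\beta)=U(U^T+A^{-1}B)\epsilon,\qquad X(\beta_{OLS}-\beta)=UU^T\epsilon.$$
We have $\mathbb E_\epsilon\|M\epsilon\|^2=\|M\|_F^2$ for any matrix $M$. Since $BU=0$, $\|U\|_F^2=p$ and $\|Q\|_F^2=n-p$, it follows that
$$C_{WC}=1+\frac{\|A^{-1}BY\|^2}{\|QY\|^2},\qquad C_{PE}=1+\frac{\|A^{-1}B\|_F^2}{p},\qquad C_{RE}=1+\frac{\|A^{-1}B\|_F^2}{n-p}.\tag{3}$$
(If $QY=0$, then $BY=0$ and $C_{WC}=1$.)

Summing (2) over the standard basis gives $\mathbb E\|B\|_F^2\le K(n-p)/r$. By Markov's inequality, the bounds
$$\|BY\|^2\le\frac{49}{64}\cdot\frac{aK}{r}\|QY\|^2,\qquad \|B\|_F^2\le\frac{49}{64}\cdot\frac{bK}{r}(n-p)$$
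fail with probabilities at most $\frac{64}{49a}$ and $\frac{64}{49b}$. By (1), except with probability $0.02$, the matrix $A$ is invertible and $\|A^{-1}\|^2\le\frac{64}{49}$. Take a union bound and substitute into (3). $\square$

### A.2 Proof of Lemma 2

Put $T_j=I-Z_j$, so that $\|T_j\|\le1$ and $\|\mathbb ET_j\|\le1-\mu$.

Consider a product $T_{j_1}\cdots T_{j_k}$ in which each index $j$ occurs $m_j$ times, and condition on all $T_j$ with $m_j\ge2$. The remaining factors are independent, and the product is linear in each of them. The conditional expectation is therefore the same product with each of these factors replaced, in its place, by its mean. Since the norm is submultiplicative and convex,
$$\|\mathbb E\,T_{j_1}\cdots T_{j_k}\|\le\prod_{j=1}^r c_{m_j},\qquad\text{where } c_1=1-\mu\text{ and }c_m=1\text{ for }m\ne1.$$

The expansion of $(\sum_jT_j)^k$ contains $k!/(m_1!\cdots m_r!)$ products with given multiplicities $m_1+\dots+m_r=k$. For $s>0$, we may average the exponential series term by term because $\|\sum_jT_j\|\le r$. This gives
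$$\big\|\mathbb E\,e^{s\sum_jT_j}\big\|\le\sum_{m_1,\dots,m_r\ge0}\ \prod_{j=1}^r\frac{c_{m_j}s^{m_j}}{m_j!}=(e^s-\mu s)^r.$$

Let $G=\sum_jZ_j=rI-\sum_jT_j$. Using $1-x\le e^{-x}$ twice in the last step, we obtain
$$\mathbb E\,e^{-s\lambda_{\min}(G)}\le\operatorname{tr}\mathbb E\,e^{-sG}\le p\,\big\|\mathbb E\,e^{-sG}\big\|\le p\,(1-\mu se^{-s})^r\le p\,e^{-\mu rs(1-s)}.$$
Markov's inequality now gives
$$\mathbb P\big(\lambda_{\min}(G)\le(1-\delta)\mu r\big)\le p\,e^{-\mu rs(\delta-s)}.$$
Take $s=\delta/2$. $\square$

### A.3 Proof of Theorem 1

Let $K=p/(1-\theta)$. The only property of $\pi$ that we use is $\ell_i\le K\pi_i$. In particular, $u_i=0$ whenever $\pi_i=0$.

The matrices $Z_j=u_{i_j}u_{i_j}^T/(K\pi_{i_j})$ satisfy $0\preceq Z_j\preceq I$ and $\mathbb EZ_j=I/K$, and $A=\frac Kr\sum_jZ_j$. Lemma 2 with $\delta=1/8$ gives
$$\mathbb P\big(\lambda_{\min}(A)\le7/8\big)\le p\,e^{-r/(256K)}.\tag{4}$$
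The right side is at most $1/50$, which proves (1).

For $y\in\mathbb R^n$, put $z=Qy$. Then $By$ is the average of the $r$ independent vectors $u_{i_j}z_{i_j}/\pi_{i_j}$, each of which has mean $U^Tz=0$. Hence
$$\mathbb E\|By\|^2=\frac1r\sum_{i:\,\pi_i>0}\frac{\ell_iz_i^2}{\pi_i}\le\frac Kr\|z\|^2,\tag{5}$$
which proves (2).

Apply Lemma 1 with $a=6$ and $b=21$. The probability of success is at least $0.98-\frac{96}{343}>0.7$. The second form of the PE bound follows from $r\le n$. $\square$

### A.4 Proof of Corollary 1

Conditionally on $D$, the sketch samples uniformly from the rows $v_i^T$ of $V=HDU$, which has orthonormal columns. Each row of $\sqrt n\,HD$ is a vector $\sigma$ of independent uniform signs.

For (1), we use the flattening argument of Ailon and Chazelle [2]. Hoeffding's inequality [11] gives $\mathbb P\big((\sigma^Tx)^2>2t\big)\le2e^{-t}$ for a unit vector $x$. By a union bound over the $np$ entries of $V$, with probability at least $0.99$,
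$$n\|v_i\|^2\le K_0:=2p\log(200np)\quad\text{for all }i.$$
For such $D$, the bound (4) applies with $K_0$ in place of $K$, and its right side is at most $0.01$. This proves (1).

For (2), let $z=Qy$. If $x\perp z$, expanding the product gives
$$\mathbb E(\sigma^Tx)^2(\sigma^Tz)^2=\|x\|^2\|z\|^2-2\sum_ix_i^2z_i^2\le\|x\|^2\|z\|^2.$$
Since $V^THDz=0$, the equality in (5) applies conditionally on $D$. Averaging it over $D$, with $x$ running through the columns of $U$, yields
$$\mathbb E\|By\|^2=\frac nr\sum_{i=1}^n\mathbb E\big[\|v_i\|^2(HDz)_i^2\big]\le\frac pr\|z\|^2.$$
Apply Lemma 1 with $K=p$ and $a=b=15$, and note that $0.98-\frac{128}{735}>0.8$. $\square$

### A.5 Proof of Proposition 1

Let $J$ be the set of distinct sampled indices, and let $m=|J|\le r$. Then $\beta_S=\sum_{i\in J}w_iY_i$, where the weights depend only on $S_R$ and sum to $1$.

(a) Let $Y$ be the indicator vector of $J$. Then $\beta_S=1$ and $\beta_{OLS}=m/n$. The squared residuals are $n-m$ and $m(n-m)/n$, and their ratio is $n/m\ge n/r$.

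(b) The expected number of draws different from index $1$ is at most $r/K$. By Markov's inequality, $m\le1+2r/K\le3r/K$ with probability at least $1/2$. On this event, Cauchy–Schwarz and (3) give
$$C_{PE}=n\sum_{i\in J}w_i^2\ge\frac nm\ge\frac{Kn}{3r},\qquad C_{RE}-1=\frac{C_{PE}-1}{n-1}\ge\frac K{3r}-\frac1n\ge\frac K{6r}.$$

For the last claim, take $Y$ standard Gaussian and independent of $S_R$, and condition on a sketch in the event above. Since $A^{-1}B$ is a row vector, (3) gives
$$C_{WC}-1=(C_{RE}-1)\,g^2\,\frac{n-1}{\|QY\|^2}$$
with $g$ standard normal. We have $\mathbb P(g^2<1/16)\le0.2$ and $\mathbb P\big(\|QY\|^2>10(n-1)\big)\le0.1$. Thus $C_{WC}-1\ge K/(960r)$ with probability at least $0.5\cdot0.7=0.35$ over the pair $(S_R,Y)$. By Fubini's theorem, the same holds for some fixed $Y$. $\square$
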